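\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\MMS}{\mathtt{MMS}}
\newcommand{\OPT}{\mathtt{OPT}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}

\title{Tight Trade-offs between Maximin Shares and Welfare\\ for Matroid Rank Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Benabbou, Chakraborty, Igarashi and Zick showed that, under matroid rank valuations, one allocation can be envy-free up to one item and maximize utilitarian, Nash and egalitarian welfare at once. They asked whether it also gives every agent her maximin share. It is known to give half of that share, and no larger constant fraction in general. We determine how much welfare must be sacrificed to secure a fraction $\alpha\in[1/2,1]$. For egalitarian welfare, the fraction of the optimum that can be kept tends to $2\sqrt{\alpha(1-\alpha)}$ as the number $n$ of agents grows, and we find it for every $n$. For Nash welfare and every other $p$-mean with $p<1$, we find the worst case over all $n$; for Nash welfare it goes from $1$ at $\alpha=1/2$ to $e^{-1/e}$ at $\alpha=1$. The lower bounds use two types of agents with matching-based valuations, and they survive any constant additive slack. Conversely, every matroid rank instance has a single allocation that meets all of these bounds, up to one item per agent. That allocation is also complete, utilitarian optimal and envy-free up to any item, and it can be computed in polynomial time.
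\end{abstract}

\section{Introduction}

Four students are to share twenty tutoring slots, four in the evening and sixteen during the day. One of them has a day job and can use only evening slots. Each of the other three can use any evening slot, and at most four daytime slots. If the working student takes all the evening slots, everyone ends up with four and nobody is envious. The other three have a complaint, however. Each of them could split the slots into four bundles that are all worth five to her, so her \emph{maximin share} \cite{budish} is five. Honoring the three complaints leaves the working student with a single slot. Can the conflict be any worse? How much of it disappears if we honor the complaints only in part?

The students have \emph{matroid rank valuations}, that is, submodular valuations whose marginal gains are $0$ or $1$. Benabbou, Chakraborty, Igarashi and Zick \cite{bciz} proved that many objectives agree on this class. Leximin allocations coincide with those of maximum Nash welfare (MNW), they are utilitarian optimal, and they are envy-free up to one item (EF1) once useless items are removed. In their appendix on other fairness criteria, they ask whether these allocations also have the maximin share (MMS) guarantee.

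Two answers are known. A leximin allocation gives everyone half of her maximin share, and the constant cannot be raised \cite{bef}. The full share can be given by a utilitarian optimal allocation \cite{bv21}, but that result comes with no guarantee for Nash or egalitarian welfare. This leaves open how far the results of \cite{bciz} can be pushed towards maximin shares, and at what cost.

\subsection{Our Contributions}

Suppose that each agent must receive a fraction $\alpha\in[1/2,1]$ of her maximin share. We measure welfare by the $p$-mean of the agents' valuations, which is egalitarian for $p=-\infty$, Nash for $p=0$ and utilitarian for $p=1$. Our results are as follows (see also Table~\ref{tab:summary}).

\begin{enumerate}[label=(\alph*)]
\item\label{res:egal} With $n$ agents, there are instances in which at most a fraction arbitrarily close to
\begin{equation}\label{eq:beta}
\beta_n(\alpha)\triangleq\min_{k\in\{1,\dots,n\}}\Big(\alpha\,\frac kn+(1-\alpha)\,\frac nk\Big)
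\end{equation}
of the optimal egalitarian welfare can be kept. As $n$ grows, the pairs $(\alpha,\beta_n(\alpha))$ approach the arc $(2\alpha-1)^2+\beta^2=1$.
\item\label{res:p} For every finite $p<1$, there are instances in which at most a fraction arbitrarily close to $\rho_p(\alpha)$ of the optimal $p$-mean can be kept. Here $\rho_p(\alpha)$ is an explicit infimum over two real parameters, given in \eqref{eq:rho}. It is below $1$ whenever $\alpha>1/2$, and $\rho_0(1)=e^{-1/e}$.
\item\label{res:match} Up to one item per agent, no matroid rank instance is worse. Given $\alpha$, a polynomial-time algorithm finds \emph{one} allocation that attains $\beta_n(\alpha)$ and $\rho_p(\alpha)$ for all $p$ simultaneously. The allocation is complete, utilitarian optimal and envy-free up to any item (EFX), and the factor $\beta_n(\alpha)$ applies to the total valuation of the $\ell$ worst-off agents, for every $\ell$.
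\end{enumerate}

\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\toprule
Fraction $\alpha$ of the maximin share & $1/2$ & $3/4$ & $9/10$ & $1$\\
\midrule
Utilitarian welfare & $1$ & $1$ & $1$ & $1$\\
Nash welfare & $1$ & $\approx0.98$ & $\approx0.91$ & $e^{-1/e}\approx0.69$\\
Egalitarian welfare & $1$ & $\sqrt3/2$ & $3/5$ & $0$ \ ($1/n$ for $n$ agents)\\
\bottomrule
\end{tabular}
\caption{The fraction of the optimal welfare that can be guaranteed, up to one item per agent, in the worst case over $n$. The two middle Nash entries are numerical evaluations of \eqref{eq:rho}.}\label{tab:summary}
\end{table}

Results~\ref{res:egal} and~\ref{res:p} hold for valuations given by unweighted bipartite matchings. They apply to all allocations, whether or not these are envy-free in any sense. Result~\ref{res:match} shows that the central feature of \cite{bciz} survives in a worst-case form: one need not choose among the welfare functions. Most of our work goes into showing that instances with many levels of scarcity are no worse than instances with one.

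\subsection{Related Work}

\subsubsection{Matroid Rank Valuations}
The closest work is that of Babaioff, Ezra and Feige \cite{bef}. Their truthful mechanism returns a Lorenz dominating EFX allocation, and they prove the factor $1/2$ quoted above. Our hard instances follow the pattern of their example showing that leximin allocations can violate MMS. We vary the proportions of the two types of agents and the size of the second pool of items.

Barman and Verma \cite{bv21} obtain utilitarian optimal allocations that are MMS, and others that are pairwise MMS. We use their way of bounding a maximin share, inequality \eqref{eq:mmsbound} below. Viswanathan and Zick \cite{vz} give one algorithm for many objectives, including leximin and maximin shares, taken one at a time. Bu, Song and Yu \cite{bsy} find complete EFX allocations for all valuations with binary marginal gains. We know of no earlier work that determines the loss in Nash or egalitarian welfare for any $\alpha>1/2$.

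\subsubsection{Trade-offs in Other Domains}
For additive valuations, Barman, Bhaskar and Shah \cite{bbs} bound the utilitarian price of $1/2$-MMS, and Feldman, Mauras and Ponitka \cite{fmp} find optimal trade-offs between approximate EFX and Nash welfare. Approximate MMS has been combined with EF1 for additive \cite{ar} and submodular \cite{ff} valuations. The constant $e^{-1/e}$ also appears as the Nash welfare guarantee of market outcomes \cite{bkv,gtv}, and our use of prices in Section~\ref{sec:pmeans} is in that spirit.

\subsubsection{Techniques}
Our algorithm is a reverse greedy method. Its chain of tight sets resembles the one behind Fujishige's lexicographically optimal base \cite{fujishige}. Approximating all sums of smallest valuations at once is the approximate majorization of Goel and Meyerson \cite{gm}. Appendix~\ref{app:mult} uses the convexity that underlies geometric programming \cite{dpz}.

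\section{Model and definitions}

There is a set $N=[n]=\{1,\dots,n\}$ of agents and a set $O$ of $m$ items. Agent $i$ has a valuation $v_i:2^O\to\mathbb{Z}_{\ge0}$, accessed by value queries. An \emph{allocation} $A$ consists of disjoint bundles $A_1,\dots,A_n\subseteq O$. The remaining items form $A_0$, and $A$ is \emph{complete} if $A_0=\emptyset$. The \emph{valuation vector} of $A$ is $(v_i(A_i))_{i\in N}$. We write $a^+=\max\{a,0\}$, and $\one$ for the all-ones vector.

\subsection{Fairness and Welfare Criteria}

An allocation is \emph{EFX} if $v_i(A_i)\ge v_i(A_j\setminus\{o\})$ for all $i,j\in N$ and all $o\in A_j$. This is the strong version, called EFX$_0$ in \cite{bciz}, and it implies EF1. The \emph{maximin share} $\MMS_i$ is the largest value of $\min_jv_i(P_j)$ over all partitions $(P_1,\dots,P_n)$ of $O$. We call $A$ \emph{$(\alpha,c)$-MMS} if $v_i(A_i)\ge\alpha\MMS_i-c$ for every $i$.

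The \emph{$p$-mean} of $x\in\mathbb{R}_{\ge0}^n$ is $W_p(x)=(\frac1n\sum_ix_i^p)^{1/p}$. As usual, $W_0$ is the geometric mean, $W_{-\infty}$ is the minimum, and $W_p(x)=0$ if $p\le0$ and some $x_i$ is zero. For $p\le1$, the function $W_p$ is continuous, monotone, symmetric and concave. We let $\OPT_p$ be the largest $p$-mean of the valuation vector of an allocation. An allocation is \emph{utilitarian optimal} if it maximizes $\sum_iv_i(A_i)$, and $U^*$ denotes this maximum.

\subsection{Matroid Rank Valuations}

A \emph{matroid rank valuation} is a submodular function with $v_i(\emptyset)=0$ and all marginal gains in $\{0,1\}$. It is \emph{$(0,1)$-OXS} if $v_i(S)$ is the size of a maximum matching of $S$ into a fixed set of members, each of whom approves some of the items. An allocation is \emph{clean} if $v_i(A_i)=|A_i|$ for all $i$. Every allocation can be made clean, without changing its valuation vector, by withholding items.

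For all $S,T\subseteq O$ we have
\begin{equation}\label{eq:cut}
v_i(S)\le v_i(T)+|S\setminus T|.
\end{equation}
Every partition into $n$ parts has a part with at most $|O\setminus T|/n$ items outside $T$, so
\begin{equation}\label{eq:mmsbound}
\MMS_i\le v_i(T)+|O\setminus T|/n\qquad\text{for every }T\subseteq O.
\end{equation}

We use three standard facts \cite[Chapters 39, 42 and 45]{schrijver}.
\begin{enumerate}[label=(F\arabic*)]
\item If $v$ is a matroid rank function and $u\ge0$ is an integer, then $\min\{v(\cdot),u\}$ is a matroid rank function.
\item (Matroid union theorem.) For matroid rank functions $r_1,\dots,r_n$ on $O$, the largest total size of disjoint sets $A_i$ with $r_i(A_i)=|A_i|$ equals $\min_{T\subseteq O}\big(|O\setminus T|+\sum_ir_i(T)\big)$. Such sets can be found in polynomial time.
\item A submodular function has a minimizer that contains all other minimizers, and it can be found in polynomial time.
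\end{enumerate}

\section{Lower bounds for assignment valuations with binary gains}\label{sec:lower}

Our instances scale up the story from the introduction.

\begin{example}\label{ex:hard}
Let $k\in[n]$, and let $a,b$ be positive integers. There is a pool $C$ of $na$ items and a disjoint pool $D$ of $nb$ items. There are $k$ \emph{needy} and $n-k$ \emph{endowed} agents, with
\[
v_{\mathrm{needy}}(S)=|S\cap C|,\qquad v_{\mathrm{endowed}}(S)=|S\cap C|+\min\{|S\cap D|,b\}.
\]
These valuations are $(0,1)$-OXS: every agent has $na$ members who approve all of $C$, and an endowed agent has $b$ further members who approve all of $D$. Splitting both pools evenly shows that an endowed agent has a maximin share of at least $a+b$. \hfill$\blacksquare$
\end{example}

Put $\eta=k/n$ and $t=b/a$, and measure values in units of $a$. To receive $\alpha(1+t)$, an endowed agent must take at least
\[
\delta(t)\triangleq\alpha-(1-\alpha)t
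\]
from $C$. Suppose that each endowed agent takes $d$ from $C$ and the needy agents share the rest. The resulting $p$-mean is
\[
F_{\eta,t}(d)\triangleq M_p^\eta\Big(\frac{1-(1-\eta)d}{\eta},\ t+d\Big),\qquad 0\le d\le\frac1{1-\eta},
\]
where $M_p^\eta(X,Y)=(\eta X^p+(1-\eta)Y^p)^{1/p}$, $M_0^\eta(X,Y)=X^\eta Y^{1-\eta}$ and $M_{-\infty}^\eta(X,Y)=\min\{X,Y\}$. For finite $p<1$ we define
\begin{equation}\label{eq:rho}
\rho_p(\alpha)\triangleq\inf\Big\{\frac{F_{\eta,t}(\delta(t))}{F_{\eta,t}(0)}\ :\ 0<\eta<1,\ t>0,\ \delta(t)>0\Big\}.
\end{equation}
Letting $\eta\to1$ shows that $\rho_p(\alpha)\le1$.

\begin{theorem}\label{thm:lower}
Let $\alpha\in[1/2,1]$, $c\ge0$ and $\varepsilon>0$.
\begin{enumerate}[label=(\roman*)]
\item For every $n$, there is an instance with $n$ agents and $(0,1)$-OXS valuations in which the valuation vector $x$ of every $(\alpha,c)$-MMS allocation satisfies $\min_ix_i+c<(\beta_n(\alpha)+\varepsilon)\,\OPT_{-\infty}$.
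\item For every finite $p<1$, there is an instance with $(0,1)$-OXS valuations in which the valuation vector $x$ of every $(\alpha,c)$-MMS allocation satisfies $W_p(x+c\one)<(\rho_p(\alpha)+\varepsilon)\,\OPT_p$.
\end{enumerate}
\end{theorem}

\begin{proof}
If the constant $\beta_n(\alpha)$ or $\rho_p(\alpha)$ equals $1$, use Example~\ref{ex:hard} with $k=n$ and $a$ large. Then $\OPT_p=a$ and $W_p(x+c\one)\le a+c$. So assume that the constant is below $1$.

For (i), let $p=-\infty$, let $k$ attain the minimum in \eqref{eq:beta}, and put $\eta=k/n<1$ and $t=1/\eta$. Then
\[
1-(1-\eta)\delta(t)=\alpha\eta+(1-\alpha)/\eta=\beta_n(\alpha)<1.
\]
Hence $\delta(t)>0$ and $F_{\eta,t}(\delta(t))/F_{\eta,t}(0)=\beta_n(\alpha)$. For (ii), choose rational $\eta=k/n$ and $t$ for which the ratio in \eqref{eq:rho} is below both $1$ and $\rho_p(\alpha)+\varepsilon/2$. In both cases write $F=F_{\eta,t}$ and $\delta=\delta(t)$. Since $F$ is concave and $F(\delta)<F(0)$, we have $F(d)\le F(\delta)$ for all $d\ge\delta$.

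Take Example~\ref{ex:hard} with $b=ta$, where $a$ is large and both $ta$ and $a/\eta$ are integers. Dividing $C$ evenly among the needy agents, and giving each endowed agent $b$ items of $D$, shows that $\OPT_p\ge aF(0)$.

Now consider an $(\alpha,c)$-MMS allocation. Let $ad$ be the average number of items of $C$ held by an endowed agent, so that $d\ge\delta-c/a$. The average valuation is at most $a(1-(1-\eta)d)/\eta$ among the needy agents and at most $a(t+d)$ among the endowed agents. Averaging within each type does not decrease $W_p$. By uniform continuity on a compact set, as $a\to\infty$,
\[
W_p(x+c\one)\le a\big(F(d)+o(1)\big)\le a\big(F(\delta)+o(1)\big),
\]
uniformly over the allocations considered. Dividing by $aF(0)$ proves both claims.
\end{proof}

\begin{remark}[The constants]
We have $\beta_n(\alpha)\ge2\sqrt{\alpha(1-\alpha)}$, and $\beta_n(\alpha)$ tends to this value because $k/n$ can approach $\sqrt{(1-\alpha)/\alpha}$. Also, $\beta_n(1)=1/n$, and $\beta_n(\alpha)=1$ exactly when $\alpha\le n/(2n-1)$. For Nash welfare, \eqref{eq:rho} reads
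\[
\rho_0(\alpha)=\inf_{\eta,t}\ \big(1-(1-\eta)\delta(t)\big)^{\eta}\,\big(1+\delta(t)/t\big)^{1-\eta},
\]
so $\rho_0(1)=\inf_\eta\eta^\eta=e^{-1/e}$. For $p<0$, letting $t\to\infty$ and then $\eta\to0$ gives $\rho_p(1)=0$. Finally, $\rho_p(\alpha)<1$ for all $\alpha>1/2$ and $p<1$. Indeed, for $\eta>(1-\alpha)/\alpha$ and $t=1/\eta$, the transfer $\delta(t)>0$ turns an equal distribution into an unequal one with the same sum. \hfill$\blacklozenge$
\end{remark}

\section{Matching guarantees for matroid rank valuations}\label{sec:upper}

We now show that Example~\ref{ex:hard} is the worst case.

\begin{theorem}\label{thm:upper}
Suppose that all agents have matroid rank valuations, and let $\alpha\in[1/2,1]$. There is a complete, utilitarian optimal and EFX allocation whose valuation vector $x$ has the following properties.
\begin{enumerate}[label=(\roman*)]
\item $x_i\ge\lfloor\alpha\MMS_i\rfloor$ for every $i\in N$.
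\item For the valuation vector $y$ of any allocation and any $\ell\in[n]$, the sum of the $\ell$ smallest $x_i$ is at least the sum of the $\ell$ smallest $\lfloor\beta_n(\alpha)y_i\rfloor$. In particular, $\min_ix_i\ge\lfloor\beta_n(\alpha)\OPT_{-\infty}\rfloor$.
\item $W_p(x+\one)\ge\rho_p(\alpha)\,\OPT_p$ for every finite $p<1$.
\end{enumerate}
For rational $\alpha$, such an allocation can be computed in polynomial time.
\end{theorem}

By Theorem~\ref{thm:lower} with $c=1$, none of the constants in (ii) and (iii) can be increased. Section~\ref{sec:alg} constructs the allocation and proves everything except these two parts, which are proved in Sections~\ref{sec:lorenz} and~\ref{sec:pmeans}.

\subsection{Finding the Allocation}\label{sec:alg}

We give every agent a \emph{cap} $u_i$ on her number of items, and we lower the caps one unit at a time without losing utilitarian welfare. For a vector $u$ of caps, let
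\[
f_u(S)\triangleq|O\setminus S|+\sum_{i\in N}\min\{v_i(S),u_i\}.
\]
This function is submodular. By (F1) and (F2), its minimum is the largest utilitarian welfare of a clean allocation that respects the caps.

Algorithm~\ref{alg} works in rounds. In each round, $T$ is the largest minimizer of $f_u$, and $\calC$ is the family of the sets $T$ found so far, including the current one. Agent $i$ is \emph{open} if $v_i(T)<u_i$. She is \emph{eligible} if she is open and
\begin{equation}\label{eq:elig}
u_i>\alpha\big(v_i(T')+|O\setminus T'|/n\big)\qquad\text{for some }T'\in\calC.
\end{equation}

\begin{algorithm}[h]
\DontPrintSemicolon
\caption{Descending caps}\label{alg}
Set $u_i\leftarrow m+1$ for all $i\in N$, and $\calC\leftarrow\emptyset$.\;
Compute the largest minimizer $T$ of $f_u$, and add it to $\calC$.\label{line:T}\;
\If{some agent is open}{Choose an eligible agent $i$ with the largest cap, set $u_i\leftarrow u_i-1$, and go to line~\ref{line:T}.\;}
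Set $x\leftarrow u$, and compute a clean allocation $A$ with $|A_i|=x_i$ for all $i$.\label{line:A}\;
Let $T^0$ be the set of the first round. Give $A_0$ to an agent $j$ who minimizes $|A_j\setminus T^0|$.\label{line:complete}\;
\end{algorithm}

Below, $A$ always denotes the clean allocation of line~\ref{line:A}.

\begin{lemma}\label{lem:inv}
Algorithm~\ref{alg} is well defined, and it runs in polynomial time for rational $\alpha$. The set $T$ never shrinks, and $A$ is utilitarian optimal. In every round, $A$ allocates all of $O\setminus T$, and
\begin{equation}\label{eq:tight}
|A_i\cap T|=\min\{v_i(T),u_i\},\qquad|A_i\setminus T|=(x_i-v_i(T))^+\qquad\text{for all }i\in N.
\end{equation}
\end{lemma}

\begin{proof}
We first show that if some agent is open, then some agent is eligible. If $T=O$, every open agent satisfies \eqref{eq:elig} with $T'=O$. Otherwise $f_u(O)>f_u(T)$, which gives $\sum_i(u_i-v_i(T))^+>|O\setminus T|$. Some agent then has $u_i>v_i(T)+|O\setminus T|/n$, and she is eligible.

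Next, $\min f_u=U^*$ in every round. This holds initially. Suppose that we lower the cap of an open agent $i$. For $S\subseteq T$ we have $v_i(S)<u_i$, so $f_u(S)$ does not change. For $S\not\subseteq T$, the value $f_u(S)$ was at least $U^*+1$ and drops by at most one. Thus the minimum is unchanged and $T$ still attains it, so the next largest minimizer contains $T$.

Caps stay non-negative, so they are lowered at most $n(m+1)$ times. In the last round nobody is open, so $U^*\le f_u(O)\le\sum_iu_i\le f_u(T)=U^*$. A clean allocation of total size $U^*$ that respects these caps must therefore meet all of them. This justifies line~\ref{line:A}, and the running time follows from (F2) and (F3).

Finally, in any round $|A_i\cap T|\le\min\{v_i(T),x_i\}\le\min\{v_i(T),u_i\}$, so
\[
U^*=\sum_i|A_i\setminus T|+\sum_i|A_i\cap T|\le|O\setminus T|+\sum_i\min\{v_i(T),u_i\}=U^*.
\]
All these inequalities are therefore equalities, which proves the last claim.
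\end{proof}

\begin{lemma}\label{lem:fair}
The output of Algorithm~\ref{alg} is complete and EFX. Its valuation vector is $x$, and $x_i\ge\lfloor\alpha\MMS_i\rfloor$ for all $i$.
\end{lemma}

\begin{proof}
Fix an agent $i$. Her cap is lowered at least once, because $x_i\le m$. Consider the round in which this happens for the last time. Then $u_i=x_i+1$, and \eqref{eq:elig} holds for some $T'\subseteq T$. By \eqref{eq:mmsbound}, $x_i+1>\alpha\MMS_i$, which gives the bound on $x_i$.

Suppose that $v_i(A_j)>x_i$. For $S\in\{T,T'\}$, inequality \eqref{eq:cut} gives $|A_j\setminus S|\ge u_i-v_i(S)\ge1$. By \eqref{eq:tight},
\[
x_j-v_j(S)\ge u_i-v_i(S)\ge1.
\]
Taking $S=T$ shows that $j$ is open in this round. If $x_j>u_i$, then taking $S=T'$ gives
\[
u_j-\alpha v_j(T')\ge(1-\alpha)x_j+\alpha\big(x_j-v_j(T')\big)\ge u_i-\alpha v_i(T')>\alpha|O\setminus T'|/n.
\]
So $j$ would be eligible and have a larger cap than $i$, contrary to the choice of $i$. Hence $|A_j|\le x_i+1$ whenever $v_i(A_j)>x_i$, and $A$ is EFX.

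Applied to the first round, Lemma~\ref{lem:inv} gives $A_0\subseteq T^0$ and $|A_i\cap T^0|=v_i(T^0)$. For the agent $j$ of line~\ref{line:complete} and every $i\in N$, including $i=j$,
\[
v_i(A_j\cup A_0)\le v_i(T^0)+|A_j\setminus T^0|\le v_i(T^0)+|A_i\setminus T^0|=x_i.
\]
Line~\ref{line:complete} therefore leaves the valuation vector unchanged, and nobody envies the enlarged bundle.
\end{proof}

The welfare analysis uses the following snapshots of the algorithm. For an integer $\theta\ge1$, let $T_\theta$ be the set $T$ of the first round in which no eligible agent has a cap above $\theta$. The last round has this property, so $T_\theta$ is defined, and $T_1\supseteq T_2\supseteq\cdots$. Put
\[
t_i(\theta)\triangleq v_i(T_\theta),\qquad e_i(\theta)\triangleq(x_i-t_i(\theta))^+,\qquad s(\theta)\triangleq|O\setminus T_\theta|/n.
\]
The items outside $T_\theta$ play the role of the pool $C$. Agent $i$ holds $e_i(\theta)$ of them, and $t_i(\theta)$ is her endowment. As $\theta$ grows, $t_i$ weakly decreases and $s$ weakly increases.

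\begin{lemma}\label{lem:cert}
For every integer $\theta\ge1$:
\begin{enumerate}[label=(\alph*)]
\item $\sum_i(y_i-t_i(\theta))^+\le ns(\theta)=\sum_ie_i(\theta)$ for the valuation vector $y$ of any allocation.
\item If $x_i<\theta$, then $t_i(\theta)\le x_i$.
\item If $x_i>\theta$ and $e_i(\theta)>0$, then $x_i\le\alpha\big(t_i(\theta')+s(\theta')\big)$ for all integers $\theta'\ge\theta$, and $x_i>\min_jx_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from \eqref{eq:cut} and Lemma~\ref{lem:inv}. Let $u$ be the caps in the round that defines $T_\theta$. Every cap lowered before this round exceeded $\theta$ at the time, so $u_i\ge\min\{\theta,m+1\}$ for all $i$. If $x_i<\theta$, then $x_i<u_i$. Since $\min\{t_i(\theta),u_i\}\le x_i$ by \eqref{eq:tight}, part (b) follows.

In (c), agent $i$ is open and $u_i\ge x_i>\theta$, so she is not eligible. The sets $T_{\theta'}$ with $\theta'\ge\theta$ already belong to $\calC$, which gives the first claim. Since $i$ is open, some agent $j$ is eligible, and $x_j\le u_j\le\theta<x_i$.
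\end{proof}

\subsection{Egalitarian Welfare and the Worst-Off Agents}\label{sec:lorenz}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(ii)]
Write $\beta=\beta_n(\alpha)$, and note that $1-\alpha<\beta\le1$. The sum of the $\ell$ smallest entries of a non-negative integer vector $z$ is the maximum of $\sum_i\min\{z_i,\theta\}-(n-\ell)\theta$ over all integers $\theta\ge0$. It therefore suffices to prove, for every integer $\theta\ge1$, that
\begin{equation}\label{eq:thr}
\sum_i\min\{x_i,\theta\}\ge\sum_i\min\{\beta y_i,\theta\}.
\end{equation}
Fix $\theta$ and drop it from the notation $t_i,e_i,s$. Let $J$ be the set of agents with $x_i>\theta$ and $e_i>0$. Put
\[
k=n-|J|,\qquad\tau=\theta/\beta,\qquad Q=\sum_{i\notin J}e_i,\qquad E=\sum_{i\in J}(\tau-t_i)^+.
\]
For $i\notin J$ we have $\min\{x_i,\theta\}=\min\{t_i,\theta\}+e_i$. This is clear if $e_i>0$, and it follows from Lemma~\ref{lem:cert}(b) if $e_i=0$. The left side of \eqref{eq:thr} thus equals
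\[
(n-k)\theta+\sum_{i\notin J}\min\{t_i,\theta\}+Q.
\]
If $Q\ge k\theta$, this is at least $n\theta$ and we are done. So assume that $Q<k\theta$; in particular, $k\ge1$.

We have $\min\{\beta y_i,\theta\}\le\min\{\beta t_i,\theta\}+\beta(y_i-t_i)^+$ and $\min\{\beta t_i,\theta\}=\theta-\beta(\tau-t_i)^+$. By Lemma~\ref{lem:cert}(a), the right side of \eqref{eq:thr} is at most
\[
(n-k)\theta+\sum_{i\notin J}\min\{t_i,\theta\}-\beta E+\beta ns.
\]
It remains to show that $Q+\beta E\ge\beta ns$.

For $i\in J$, Lemma~\ref{lem:cert}(c) gives
\[
e_i\le\alpha s-(1-\alpha)t_i\le\alpha s-(1-\alpha)\tau+(1-\alpha)(\tau-t_i)^+.
\]
Summing over $J$ and using $\sum_ie_i=ns$, we obtain
\[
Q+(1-\alpha)E\ge L(ns),\qquad\text{where }L(Z)\triangleq\Big(1-\alpha+\alpha\frac kn\Big)Z+(1-\alpha)(n-k)\tau.
\]
The affine function $L$ satisfies $L(0)\ge0$ and
\[
L(k\tau)=k\tau\Big(\alpha\frac kn+(1-\alpha)\frac nk\Big)\ge\beta k\tau=k\theta.
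\]
If $ns\le k\tau$, it follows that $Q+\beta E\ge L(ns)\ge\beta ns$. Otherwise write $ns=k\tau+Z$ with $Z>0$. The slope of $L$ is at least $1-\alpha$, so $(1-\alpha)(E-Z)\ge k\theta-Q>0$. Hence $E>Z$ and $\beta(E-Z)\ge k\theta-Q$. This rearranges to $Q+\beta E\ge k\theta+\beta Z=\beta ns$.
\end{proof}

\subsection{Nash Welfare and Other $p$-Means}\label{sec:pmeans}

A single snapshot no longer suffices, because an agent may hold scarce items at many thresholds. We combine all the snapshots into a system of prices.

Fix a finite $p<1$. We may assume that $\rho_p(\alpha)>0$. Put
\[
q=1-p>0,\qquad R=1/\rho_p(\alpha)\ge1,\qquad\kappa=(1-\alpha)/\alpha.
\]
Let $\varphi(X)=X^p/p$, or $\varphi(X)=\ln X$ if $p=0$. This function is increasing and concave, and
\begin{equation}\label{eq:scale}
\varphi(\lambda X)-\varphi(\lambda Y)=\lambda^p\big(\varphi(X)-\varphi(Y)\big)\qquad\text{for }\lambda>0.
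\end{equation}
Define $K(X,\delta)\triangleq\varphi(RX)-\varphi(X-\delta)$ for $0\le\delta<X$, and also for $\delta=X$ if $p>0$. It is non-negative and increasing in $\delta$.

The next lemma turns the definition of $\rho_p(\alpha)$ into two inequalities, one for each type of agent in Example~\ref{ex:hard}. Informally, $\lambda$ is the valuation of a needy agent, $X$ is that of an endowed agent who could give up $\delta$ items, and $w$ is the number of needy agents per endowed agent. The proof is in Appendix~\ref{app:mult}.

\begin{lemma}\label{lem:mult}
There are constants $\sigma,h\ge0$ such that the following hold for all $\lambda>0$.
\begin{enumerate}[label=(M\arabic*)]
\item $\varphi(Y)-\varphi(R\lambda)\le\sigma\lambda^{-q}(Y-\lambda)-h\lambda^p$ for all $Y>0$.
\item $\sigma\lambda^{-q}\delta\le K(X,\delta)+hw\lambda^p$ whenever $0<\delta<X$, $w\ge0$, $\lambda\ge\kappa X+\delta$ and $w(\lambda-\kappa X-\delta)\ge\kappa X$.
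\end{enumerate}
If $p>0$, the same holds for $Y=0$ in (M1) and for $\delta=X$ in (M2).
\end{lemma}

Extend $t_i$, $e_i$ and $s$ to real $\theta\ge1$ by rounding $\theta$ down. For $r>0$, let $\nu_r$ be the probability measure on $[1,\infty)$ with $\nu_r([\theta,\infty))=\theta^{-r}$.

Call agent $i$ \emph{protected} if $x_i>\theta$ and $e_i(\theta)>0$ for some integer $\theta\ge1$. Apply Lemma~\ref{lem:cert}(c) to the least $\theta$ with $e_i(\theta)>0$. Since $x_i/\alpha=x_i+\kappa x_i$, a protected agent satisfies
\begin{equation}\label{eq:prot}
e_i(\theta)\le(s(\theta)-\kappa x_i)^+\qquad\text{for all }\theta\ge1.
\end{equation}
Let $H$ be the set of unprotected agents, and let $k=|H|$. By the same lemma, a worst-off agent is unprotected, so $k\ge1$.

For every agent $i$, let $\lambda_i$ be the least integer $\theta\ge\max\{x_i,1\}$ with $t_i(\theta)\le x_i$. By Lemma~\ref{lem:cert}(b),
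\[
x_i\le\lambda_i\le x_i+1.
\]
If $i\in H$, then $e_i(\theta)=0$ for $\theta<\lambda_i$, and $e_i(\theta)\le\lambda_i$ for all $\theta$. We insert these bounds and \eqref{eq:prot} into $ns(\theta)=\sum_ie_i(\theta)$, using $(s-\kappa x_i)^+=s-\min\{s,\kappa x_i\}$. The result is
\begin{equation}\label{eq:star}
k\,s(\theta)+\sum_{j\notin H}\min\{s(\theta),\kappa x_j\}\le G(\theta)\triangleq\sum_{i\in H:\ \lambda_i\le\theta}\lambda_i.
\end{equation}
Note that
\begin{equation}\label{eq:G}
\int G\,d\nu_q=\sum_{i\in H}\lambda_i^p\qquad\text{and}\qquad\int G\,d\nu_1=k.
\end{equation}

Now let $y$ be the valuation vector of any allocation. If $p\le0$, we may assume that all $y_i$ are positive, since otherwise $W_p(y)=0$. Let $\calD$ be the set of protected agents with $y_j<x_j$, whom we call \emph{donors}. For $j\in\calD$, put
\[
\delta_j=x_j-y_j,\qquad K_j=K(x_j,\delta_j),\qquad d_j(\theta)=\min\{\delta_j,\ (s(\theta)-\kappa x_j)^+\}.
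\]
Thus $d_j(\theta)$ bounds how much $j$ can release outside $T_\theta$. The key step is to bound the total price of what the donors release.

\begin{lemma}\label{lem:key}
We have $\displaystyle\sigma\sum_{j\in\calD}\int d_j\,d\nu_q\le\sum_{j\in\calD}K_j+h\sum_{i\in H}\lambda_i^p$.
\end{lemma}

\begin{proof}
\emph{Case 1: $p\le0$, so $q\ge1$.} We claim that, for every $\theta$,
\begin{equation}\label{eq:pertheta}
\sigma\sum_{j\in\calD}d_j(\theta)\le\Big(\frac{G(\theta)}k\Big)^q\sum_{j\in\calD}K_j+hG(\theta).
\end{equation}
Let $\calD'=\{j\in\calD:d_j(\theta)>0\}$. The claim is trivial if $\calD'$ is empty. Otherwise put $\lambda=G(\theta)/k$. Each $j\in\calD'$ has $\kappa x_j+d_j(\theta)\le s(\theta)$. So \eqref{eq:star} gives $\lambda\ge s(\theta)>0$ and $\sum_{j\in\calD'}\kappa x_j\le k(\lambda-s(\theta))$. With $w_j=kx_j/\sum_{j'\in\calD'}x_{j'}$, it follows that
\[
w_j\big(\lambda-\kappa x_j-d_j(\theta)\big)\ge w_j\big(\lambda-s(\theta)\big)\ge\kappa x_j.
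\]
By (M2), $\sigma\lambda^{-q}d_j(\theta)\le K_j+hw_j\lambda^p$. Summing over $\calD'$ and multiplying by $\lambda^q$ proves \eqref{eq:pertheta}.

The function $G/k$ is the average, over $i\in H$, of $\lambda_i$ times the indicator function of $[\lambda_i,\infty)$. Each of these functions has norm $1$ in $L^q(\nu_q)$. By Minkowski's inequality, $\int(G/k)^q\,d\nu_q\le1$. Integrating \eqref{eq:pertheta} and using \eqref{eq:G} finishes this case.

\medskip
\emph{Case 2: $0<p<1$, so $0<q<1$.} For $a\ge0$, let $z(a)=\nu_1(\{\theta:s(\theta)>a\})$. The function $z$ is non-increasing. The set in its definition is empty or a half-line, so its $\nu_q$-measure is $z(a)^q$. Therefore
\[
\int d_j\,d\nu_q=\int_{\kappa x_j}^{s_j}z(a)^q\,da,\qquad\text{where }s_j\triangleq\kappa x_j+\delta_j.
\]
We may discard the donors for whom this integral is zero, and we may assume that some donor remains. For each remaining donor, define $\ell_j>0$ by $\int d_j\,d\nu_q=\delta_j\ell_j^{-q}$.

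Since $z$ is non-increasing, $z\ge1/\ell_j$ on $[0,\kappa x_j]$. Since $q<1$, Jensen's inequality shows that the mean of $z$ on $[\kappa x_j,s_j]$ is also at least $1/\ell_j$. Writing $S_1=\int_0^\infty z(a)\,da$ and $S_q=\int_0^\infty z(a)^q\,da$, we get
\begin{equation}\label{eq:S}
S_1\ge s_j/\ell_j\qquad\text{and}\qquad S_q\ge s_j\ell_j^{-q}\qquad\text{for every }j\in\calD.
\end{equation}
Integrating \eqref{eq:star} against $\nu_1$ and against $\nu_q$, and using \eqref{eq:G}, gives
\begin{equation}\label{eq:two}
kS_1+\sum_{j\in\calD}\kappa x_j/\ell_j\le k,\qquad kS_q+\sum_{j\in\calD}\kappa x_j\ell_j^{-q}\le\sum_{i\in H}\lambda_i^p.
\end{equation}
In particular $S_1\le1$ and hence $\ell_j\ge s_j$, and both inequalities are strict if $\kappa>0$.

Put $w_j=\kappa x_j/(\ell_j-s_j)$ if $\kappa>0$, and $w_j=0$ if $\kappa=0$. In both cases $w_j\ell_j=\kappa x_j+w_js_j$. Moreover, $\sum_jw_j\le k$. Indeed, for $\kappa>0$, \eqref{eq:S} gives $w_j\le(\kappa x_j/\ell_j)/(1-S_1)$, and we apply the first part of \eqref{eq:two}. By \eqref{eq:S} and the second part of \eqref{eq:two},
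\[
\sum_jw_j\ell_j^p=\sum_j\ell_j^{-q}(\kappa x_j+w_js_j)\le\sum_j\kappa x_j\ell_j^{-q}+kS_q\le\sum_{i\in H}\lambda_i^p.
\]
Finally, (M2) with $\lambda=\ell_j$ gives $\sigma\int d_j\,d\nu_q\le K_j+hw_j\ell_j^p$. Summing over $j$ completes the proof.
\end{proof}

We can now prove the last part of the theorem.

\begin{proof}[Proof of Theorem~\ref{thm:upper}(iii)]
Let agent $i$ pay
\[
\pi_i\triangleq\int\big[(y_i-t_i(\theta))^+-e_i(\theta)\big]\,d\nu_q(\theta)
\]
for the change from $x_i$ to $y_i$. By Lemma~\ref{lem:cert}(a), $\sum_i\pi_i\le0$.

Suppose that $i\notin\calD$, so that $i\in H$ or $y_i\ge x_i$. In either case the integrand is non-negative for $\theta<\lambda_i$. For $\theta\ge\lambda_i$ we have $e_i(\theta)=x_i-t_i(\theta)$, so the integrand is at least $y_i-x_i\ge y_i-\lambda_i$. Hence $\pi_i\ge\lambda_i^{-q}(y_i-\lambda_i)$, and (M1) gives
\[
\varphi(y_i)-\varphi(R\lambda_i)\le\sigma\pi_i-h\lambda_i^p.
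\]

For a donor $j$, the integrand is at least $-\min\{\delta_j,e_j(\theta)\}$, which is at least $-d_j(\theta)$ by \eqref{eq:prot}. Therefore
\[
\sum_{i\notin\calD}\pi_i\le-\sum_{j\in\calD}\pi_j\le\sum_{j\in\calD}\int d_j\,d\nu_q.
\]
Also, $\varphi(y_j)-\varphi(R\lambda_j)\le-K_j$, because $\lambda_j\ge x_j$. Adding up and applying Lemma~\ref{lem:key},
\[
\sum_{i\in N}\big(\varphi(y_i)-\varphi(R\lambda_i)\big)\le\sigma\sum_{j\in\calD}\int d_j\,d\nu_q-\sum_{j\in\calD}K_j-h\sum_{i\in H}\lambda_i^p\le0.
\]
Thus $W_p(y)\le R\,W_p(\lambda_1,\dots,\lambda_n)\le R\,W_p(x+\one)$.
\end{proof}

\section{Discussion}

We have determined, up to one item per agent, how much of the welfare guarantee of \cite{bciz} is compatible with each fraction of the maximin share. The worst case already occurs for $(0,1)$-OXS valuations. For binary additive valuations there is no conflict, since every Pareto optimal EF1 allocation is then MMS \cite{bciz}. We close with three comments.

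\paragraph{Rounding.}
Some rounding in Theorem~\ref{thm:upper} is unavoidable. Take Example~\ref{ex:hard} with $n=2$, $k=a=1$ and $b=2$, and let $\alpha=0.7$, so that $\beta_2(\alpha)=0.95$. The optimal egalitarian welfare is $2$. An allocation that is $(0.7,0)$-MMS gives the endowed agent at least $3$, and so gives the needy agent at most $1$. We do not determine the best purely multiplicative guarantees, which are affected by such small instances.

\paragraph{A fixed number of agents.}
Our egalitarian bound is tight for each $n$. For finite $p$, the constant $\rho_p(\alpha)$ is the worst case over all $n$. We leave open whether Example~\ref{ex:hard} remains the worst case for each fixed $n$.

\paragraph{Incentives.}
We make no claim that Algorithm~\ref{alg} is truthful. For $\alpha=1$, Barman and Verma \cite{bv22} rule out truthful, Pareto optimal MMS mechanisms that are oblivious to the names of the items. Our lower bounds do not depend on incentives.

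\appendix
\section{Proof of Lemma~\ref{lem:mult}}\label{app:mult}

We obtain $\sigma$ and $h$ from a line that separates two convex sets in the plane. For $0<r<1$, let
\[
\gamma(r)\triangleq\varphi(R)-\varphi(1-r)=\varphi(R)-\varphi(1)+\int_0^r(1-a)^{-q}\,da.
\]
This is a power series in $r$ with non-negative coefficients. By \eqref{eq:scale}, $K(X,rX)/(rX)=X^{-q}\gamma(r)/r$.

Let $\calK$ be the set of pairs $(\xi,\zeta)$ with $\xi>0$ for which there are $X>0$ and $r\in(0,1)$ such that
\begin{equation}\label{eq:Kdef}
\frac{\kappa}{r\xi}+\kappa X+rX\le1\qquad\text{and}\qquad\zeta\ge X^{-q}\,\frac{\gamma(r)}r.
\end{equation}
This set is non-empty, and it is closed under increasing $\xi$ or $\zeta$. Also let
\[
g(\xi)\triangleq\xi\big(\varphi(1+1/\xi)-\varphi(R)\big)\qquad\text{for }\xi>0.
\]
The function $g$ is concave, being the perspective of a concave function.

\paragraph{Step 1: $\calK$ is convex.}
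The left side of the first inequality in \eqref{eq:Kdef}, and the right side of the second, are non-negative combinations of monomials in $\xi,X,r$. Take two points of $\calK$ with their witnesses, and form a weighted geometric mean of the two triples $(\xi,X,r)$. By the AM--GM inequality, each monomial at this mean is at most the weighted arithmetic mean of its two values. So \eqref{eq:Kdef} holds with the geometric means of $\xi,X,r$ and the arithmetic mean of $\zeta$. It still holds when $\xi$ is raised to its arithmetic mean.

\paragraph{Step 2: every $(\xi,\zeta)\in\calK$ has $\zeta\ge g(\xi)$.}
Increasing $X$ preserves the second inequality in \eqref{eq:Kdef}, so we may assume that the first is an equality. Put $\delta=rX$ and $w=\xi\delta$. The equality then reads $\kappa X/w+\kappa X+\delta=1$. Define
\[
S=\kappa X+\delta,\qquad\eta=\frac w{1+w},\qquad t=\frac{X-\delta}S.
\]
Since $\alpha S=(1-\alpha)X+\alpha\delta$, we have $\delta(t)=\delta/S>0$. So $(\eta,t)$ is admissible in \eqref{eq:rho}. Furthermore,
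\[
\frac{S-(1-\eta)\delta}\eta=\delta+\kappa X+\frac{\kappa X}w=1\qquad\text{and}\qquad\frac S\eta=1+\frac\delta w=1+\frac1\xi.
\]
It follows that $S\,F_{\eta,t}(\delta(t))=M_p^\eta(1,X)$ and $S\,F_{\eta,t}(0)=M_p^\eta(1+1/\xi,X-\delta)$. By the definition of $R$,
\[
M_p^\eta(1+1/\xi,\ X-\delta)\le M_p^\eta(R,\ RX),
\]
that is,
\[
w\,\varphi(1+1/\xi)+\varphi(X-\delta)\le w\,\varphi(R)+\varphi(RX).
\]
Rearranging and dividing by $\delta$ gives $g(\xi)\le K(X,\delta)/\delta\le\zeta$.

\paragraph{Step 3: separation.}
By Steps 1 and 2, some line separates $\calK$ from the convex set $\{(\xi,\zeta):\xi>0,\ \zeta<g(\xi)\}$. The line is not vertical, because the latter set has points at every $\xi>0$ and $\calK$ is non-empty. So there are real numbers $\sigma,h$ with
\begin{equation}\label{eq:sep}
g(\xi)\le\sigma-h\xi\quad\text{for all }\xi>0,\qquad\qquad\zeta\ge\sigma-h\xi\quad\text{for all }(\xi,\zeta)\in\calK.
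\end{equation}
Since $\calK$ is closed under increasing $\xi$, we have $h\ge0$. With $Y=1+1/\xi$, the first inequality says that
\begin{equation}\label{eq:M1}
\varphi(Y)-\varphi(R)\le\sigma(Y-1)-h
\end{equation}
for all $Y>1$. Taking $Y=R+1$ shows that $\sigma>0$, and letting $Y\to1$ shows that $h\le\varphi(R)-\varphi(1)$.

If $\sigma>1$, replace $(\sigma,h)$ by $(1,\varphi(R)-\varphi(1))$. This lowers the line for $\xi>0$, so the second part of \eqref{eq:sep} still holds. So does \eqref{eq:M1}, because $\varphi(Y)-\varphi(1)\le Y-1$. We may thus assume that $\sigma\le1$. For $0<Y\le1$ we then have
\[
\varphi(Y)-\varphi(R)\le(Y-1)+\varphi(1)-\varphi(R)\le\sigma(Y-1)-h.
\]
Hence \eqref{eq:M1} holds for all $Y>0$, and (M1) follows by \eqref{eq:scale}.

By \eqref{eq:scale}, it suffices to prove (M2) for $\lambda=1$. If $w>0$, put $r=\delta/X$ and $\xi=w/\delta$. The hypotheses of (M2) then show that $(\xi,K(X,\delta)/\delta)\in\calK$, and \eqref{eq:sep} gives $K(X,\delta)\ge\sigma\delta-hw$. If $w=0$, then $\kappa=0$. The hypotheses then hold for every $w>0$, and we let $w\to0$. For $p>0$, the cases $Y=0$ and $\delta=X$ follow by continuity. \qed

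\end{document}
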